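\documentclass[journal,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\bm}[1]{\boldsymbol{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mc}{\mathcal}
\newcommand{\rk}{\operatorname{rk}}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Sharp width bounds for exact volume networks\\ in sparse recovery via face numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The MMSE estimate of a uniform point of the $N$-dimensional simplex from $M$ linear measurements is the centroid of a slice. Limmer and Sta\'nczak compute the volume of this slice by a network with $\mc{O}(N^M)$ nodes and ask how much a good basis can save. We give unconditional answers for exact networks in which arbitrary threshold and ReLU layers feed one gated layer of rectified polynomial (ReP) units of exponent $N-M$. For every measurement matrix in general position, the least number of ReP units with fixed affine arguments is $\binom{N}{M}$, so no basis brings their network below this size. If the arguments may switch with the input and $N-M$ is even, the worst case over such matrices is exactly $\binom{(N+M)/2}{M}$. For odd $N-M$ we determine it within a factor $1+M/(N+1)$. Gaussian matrices with $M^3=o(N)$ are asymptotically worst possible, even for networks that are exact on only a constant fraction of the signals. We also treat the centroid itself. For fixed $M\geq2$ and almost every matrix in a certain open set, an exact quotient of ReP networks of any exponent needs $\Omega(N^M)$ units. For matrices in general position, exact networks with polynomial units in several layers obey a depth--width tradeoff.
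\end{abstract}

\begin{IEEEkeywords}
sparse recovery, neural networks, lower bounds, simplex splines, Waring rank
\end{IEEEkeywords}

\section{Introduction}
A neural network that is derived analytically needs no training, but it may be far larger than necessary. A natural test case is the recovery of a vector $\bm{x}$, uniformly distributed on the standard simplex $\Delta\subset\R^N$, from $M<N$ measurements
\begin{align}
\bm{t}=\bm{A}\bm{x}.
\end{align}
Building on \cite{LZ}, Limmer and Sta\'nczak \cite{LS} obtained the optimal estimator by inverting a Laplace transform one variable at a time. Their volume network has $M$ layers and up to $(N+1)!/(N+1-M)!$ rectified polynomial (ReP) units. They observed that many branches stay inactive, depending on the basis chosen for the row space of $\bm{A}$, and they left the best choice open.

Computing volumes and centroids of polytopes is \#P-hard \cite{DF,Rad}, but this gives no unconditional bound for a network built for one matrix. Hu and Xu \cite{HX} recently determined the depth needed to represent piecewise polynomials and gave upper bounds on the width. In particular, threshold and ReLU layers followed by one ReP layer represent every piecewise polynomial of the corresponding degree on a polytope. We know of no earlier lower bound on the width for the problem of \cite{LS}.

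This paper determines how many ReP units such networks need in order to compute the volume exactly. For matrices in general position, no basis gives fewer than $\binom NM$ (Prop.~\ref{prop:static}). Networks that reuse their ReP units can do better. Our main result is that their worst-case width is exactly $\binom{(N+M)/2}{M}$ when $N-M$ is even (Prop.~\ref{prop:main}). In algebraic terms, we find the largest Waring rank of the volume polynomial of an even-dimensional simple polytope with a given number of facets and generic normals. Sec.~\ref{sec:cent} gives lower bounds for the centroid, and Sec.~\ref{sec:gauss} treats Gaussian matrices.

The proof joins two known tools. Lawrence \cite{Law} writes a volume as a sum of powers, one per vertex. Timorin \cite{Tim}, following Pukhlikov and Khovanskii, expresses the dimensions of its derivative spaces by face numbers. Both are developed further in \cite{AM}. Such dimensions bound the Waring rank from below, by an argument that goes back to Sylvester \cite{IK}. This bound is often not attained, as monomials show \cite{CCG}. We show that it is attained in the worst case, by taking a suitable coordinate as the objective in Lawrence's formula.

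\subsection{Notation and Standing Conventions}
Throughout, $1\leq M<N$, the matrix $\bm{A}\in\R^{M\times N}$ has full rank, and
\begin{align}
d:=N-M,\quad m:=\lfloor d/2\rfloor,\quad K^\star:=\binom{m+M}{M}.
\end{align}
The \emph{knots} are $\bm{p}_0:=\bm{0}$ and the columns $\bm{p}_1,\dots,\bm{p}_N$ of $\bm{A}$. Their convex hull is $\mc{Q}=\bm{A}\Delta$. We put $\bm{a}_n:=(1,\bm{p}_n)\in\R^{M+1}$. For functions of $\bm{z}=(z_0,\dots,z_M)$, the derivative in direction $\bm{a}_n$ is $\partial_n$, and $\partial_I:=\prod_{n\in I}\partial_n$.

A \emph{basis set} is a set $B\subset\{0,\dots,N\}$ of size $M+1$ with $\delta_B:=|\det(\bm{a}_n)_{n\in B}|>0$. It defines linear forms $\xi_{B,n}$ through $\bm{z}=\sum_{n\in B}\xi_{B,n}(\bm{z})\bm{a}_n$. A \emph{form} is a homogeneous polynomial, and $(u)_+:=\max(0,u)$.

\section{Exact reconstruction and the width of a network}
Let $\Delta=\{\bm{x}\in\R_+^N:\sum_n x_n\leq1\}$. With the slack variable $x_0:=1-\sum_{n\geq1}x_n$, the signals consistent with $\bm{t}$ form the polytope
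\begin{align}
\mc{P}_{\bm{t}}=\Big\{\bm{x}\in\R_+^{N+1}:\sum_{n=0}^N x_n\bm{a}_n=(1,\bm{t})\Big\}.
\end{align}
Let $v$ and $\mu_n$ be the densities of the images under $\bm{A}$ of the measures $d\bm{x}$ and $x_n\,d\bm{x}$ on $\Delta$. By Fubini's theorem they are the volume and the moments of the slice, up to the common factor $\det(\bm{A}\bm{A}^T)^{-1/2}$. The MMSE estimator is the centroid $\hat x_n=\mu_n/v$.

\begin{definition}\label{def:net}
A \emph{ReP network} of width $K$ is a function on $\mc{Q}$ given by
\begin{align}\label{eq:net}
f(\bm{t})=\sum_{k=1}^K g_k(\bm{t})\,\big(u_k(\bm{t})\big)_+^{d},
\end{align}
where the gates $g_k$ are piecewise constant and the arguments $u_k$ are piecewise affine, with finitely many polyhedral pieces. It is \emph{static} if every $u_k$ is affine.
\end{definition}

The piecewise affine functions on $\mc{Q}$ are exactly the outputs of threshold/ReLU networks \cite{HX}. Thus \eqref{eq:net} allows such layers of any size and depth, and counts only the ReP units.

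\begin{remark}\label{rem:tree}
Each leaf of the volume network of \cite{LS} multiplies constants and thresholds with one ReP unit whose argument is affine in $\bm{t}$. A change of basis is a linear change of $\bm{t}$. That network is therefore static for every basis, before and after pruning.
\end{remark}

The following assumption is used only where stated. Gaussian matrices satisfy it almost surely.

\begin{assumption}[General position]\label{as:gp}
Any $M+1$ of the vectors $\bm{a}_0,\dots,\bm{a}_N$ are linearly independent.
\end{assumption}

\begin{problem}
Among networks with $f=v$ almost everywhere on $\mc{Q}$, find
\begin{itemize}
\item[(Q1)] the least width $W_0(\bm{A})$ of a static network, and
\item[(Q2)] the least width $W(\bm{A})$ of any ReP network.
\end{itemize}
\end{problem}

\section{A review of volume polynomials}
The facts in this section are known and do not need Assumption~\ref{as:gp}.

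A \emph{wall} is the convex hull of $M$ knots. A \emph{cell} is a connected component of $\mc{Q}$ with the walls removed. A basis set $B$ is \emph{feasible} at $\bm{t}$ if $\xi_{B,n}(1,\bm{t})>0$ for all $n\in B$. The feasible sets are constant on a cell. There $\mc{P}_{\bm{t}}$ is a simple $d$-polytope, and the feasible sets are the supports of its vertices.

\begin{lemma}[Lawrence \cite{Law}]\label{lem:law}
Let $\mc{C}$ be a cell and let $\langle\bm{c},\bm{x}\rangle$ be nonconstant on each edge of $\mc{P}_{\bm{t}}$, $\bm{t}\in\mc{C}$. Put $\ell_B:=\sum_{n\in B}c_n\xi_{B,n}$. Then $v(\bm{t})=V_{\mc{C}}(1,\bm{t})$ on $\mc{C}$, where
\begin{align}\label{eq:law}
V_{\mc{C}}=\frac1{d!}\sum_{B\ \mathrm{feasible}}\frac{\ell_B^{\,d}}{\delta_B\prod_{n\notin B}(\ell_B(\bm{a}_n)-c_n)}.
\end{align}
\end{lemma}

\begin{definition}
The \emph{Waring rank} $\rk F$ of a real form $F$ of degree $D$ is the least $K$ such that $F$ is a linear combination of $K$ $D$-th powers of real linear forms. We write $r_i(F)$ for the dimension of the span of its partial derivatives of order $i$.
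\end{definition}

All derivatives of $\ell^D$ of a given order are proportional. This gives Sylvester's bound
\begin{align}\label{eq:syl}
\rk F\geq r_i(F).
\end{align}

\begin{definition}
Let $\bm{t}$ lie in a cell, and fix a linear function with distinct values at the vertices of $\mc{P}_{\bm{t}}$. Then $h_i$ is the number of vertices with exactly $i$ descending edges. The \emph{depth} $\rho$ is the largest $r$ such that, for every set $I$ of $r$ indices, some $\bm{x}\in\mc{P}_{\bm{t}}$ has $\bm{x}_I=\bm{0}$.
\end{definition}

Such a point exists if and only if $\bm{t}\in\mathrm{conv}\{\bm{p}_n:n\notin I\}$. By separation, $\rho+1$ is the least number of knots in a closed halfspace containing $\bm{t}$.

\begin{lemma}[cf.\ \cite{Tim,McM,Wel}]\label{lem:h}
On every cell, $r_i(V_{\mc{C}})\geq h_i$ for $0\leq i\leq d$, and $h_\rho=\binom{\rho+M}{M}$.
\end{lemma}
\begin{proof}
A short proof is included in Appendix~\ref{app:h}.
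\end{proof}

\section{Volume networks of minimal width}
\subsection{Partial fractions and local lower bounds}
We first invert the Laplace transform in all variables at once. For the volume, the result is the limiting case $\bm{c}=\bm{e}_j$ of \eqref{eq:law}. Expansions of this kind are classical for simplex splines, see \cite{Mic,DP}.

\begin{lemma}\label{lem:pf}
Let Assumption~\ref{as:gp} hold and fix $j\in\{0,\dots,N\}$. For $B\ni j$ put $\gamma_{B,j}:=\big(\delta_B\prod_{n\notin B}\xi_{B,j}(\bm{a}_n)\big)^{-1}$. On each cell, $v=V(1,\cdot)$ and $\mu_j=U_j(1,\cdot)$, where
\begin{align}\label{eq:pf}
V=\sum_{B}\gamma_{B,j}\frac{\xi_{B,j}^{\,d}}{d!},\qquad
U_j=\sum_{B}\gamma_{B,j}\frac{\xi_{B,j}^{\,d+1}}{(d+1)!}.
\end{align}
Both sums run over the feasible sets $B$ that contain $j$. In particular, $\partial_jU_j=V$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:pf}.
\end{proof}

\begin{remark}[Crossing a wall]\label{rem:jump}
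Under Assumption~\ref{as:gp}, cross the wall with index set $S$ at a point that lies on no other hyperplane spanned by knots. Only the sets $B=S\cup\{j\}$, $j\notin S$, change their feasibility. Hence, for each $j\notin S$, both sums in \eqref{eq:pf} gain or lose exactly the term $B=S\cup\{j\}$. This includes the boundary of $\mc{Q}$, outside of which the sums are empty.
\end{remark}

\begin{lemma}\label{lem:loc}
Let $\mc{C}$ be a cell of depth $\rho$.
\begin{enumerate}
\item A ReP network that equals $v$ on a subset of $\mc{C}$ of positive measure has width
\begin{align}
K\geq\rk V_{\mc{C}}\geq\max_i h_i\geq\binom{\rho+M}{M}.
\end{align}
\item $W(\bm{A})$ is the maximum of $\rk V_{\mc{C}}$ over all cells.
\item If in 1) each unit may use an arbitrary activation function that is real-analytic off a finite set, then still $K\geq\frac MN\binom{\rho+M}{M}$.
\end{enumerate}
\end{lemma}
\begin{proof}
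1) Refine the pieces by the signs of the $u_k$. On some piece, $f=v$ on a subset of $\mc{C}$ of positive measure, so the two polynomials coincide. Homogenizing gives $K\geq\rk V_{\mc{C}}$. Now apply \eqref{eq:syl} and Lemma~\ref{lem:h}.

2) One inequality is 1). For the other, take a shortest expansion $V_{\mc{C}}=\sum_k c_k\ell_k^d$ on each cell. There set $u_k=|\ell_k(1,\cdot)|$ and $g_k=c_k\,\mathrm{sign}(\ell_k(1,\cdot))^d$.

3) Let $\rho\geq1$, the case $\rho=0$ being trivial. By analyticity there is a ball in $\mc{C}$ on which $v=\sum_k c_k\sigma_k(u_k)$, with affine $u_k$ and smooth summands. Suppose $K<\binom{\rho+M-1}{M-1}$. Then some nonzero form $G$ of degree $\rho$ in $M$ variables vanishes at all the gradients $\nabla u_k$. The operator $G(\nabla_{\bm{t}})$ annihilates every summand, and hence $V_{\mc{C}}$. But by Lemma~\ref{lem:h}, all $\binom{\rho+M}{M}$ derivatives of $V_{\mc{C}}$ of order $\rho$ are independent. Thus $K\geq\binom{\rho+M-1}{M-1}=\frac{M}{\rho+M}\binom{\rho+M}{M}$, and $\rho+M\leq N$.
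\end{proof}

\subsection{Size of optimal networks}
The first proposition answers (Q1). By Remark~\ref{rem:tree}, it limits what any choice of basis can achieve in \cite{LS}.

\begin{proposition}[Static networks]\label{prop:static}
Under Assumption~\ref{as:gp}, $W_0(\bm{A})=\binom NM$. This width is attained with two hidden layers that both see the input: $\binom{N}{M-1}$ thresholds, followed by $\binom NM$ ReP units.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:static}.
\end{proof}

We now come to the main result. Let $\nu(\bm{A})$ be the largest number of vertices of $\mc{P}_{\bm{t}}$ over all cells.

\begin{proposition}[Minimal width]\label{prop:main}\hfill
\begin{enumerate}
\item Every full-rank $\bm{A}$ satisfies
\begin{align}
\frac{\nu(\bm{A})}{d+1}\leq W(\bm{A})\leq\nu(\bm{A}).
\end{align}
Under Assumption~\ref{as:gp}, $W(\bm{A})\leq\frac{M+1}{N+1}\,\nu(\bm{A})$.
\item If $d$ is even, then over the matrices satisfying Assumption~\ref{as:gp},
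\begin{align}
\max_{\bm{A}}W(\bm{A})=K^\star=\binom{(N+M)/2}{M}.
\end{align}
If $d$ is odd, this maximum lies between $K^\star$ and $\big(1+\frac{M}{N+1}\big)K^\star$.
\item Every $\bm{A}$ satisfying Assumption~\ref{as:gp} has
\begin{align}
W(\bm{A})\geq\binom{\lfloor d/(M+1)\rfloor+M}{M}.
\end{align}
In particular, $W(\bm{A})=\Theta(N^M)$ for fixed $M$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{remark}
The upper bounds in Prop.~\ref{prop:main} do not count the layers that select the $u_k$ and $g_k$, and these may be large. The network of Prop.~\ref{prop:static} has $\binom{N+1}{M}\leq2^{M+1}K^\star$ hidden units in total. So the worst-case total size is determined within a factor $2^{M+1}$.
\end{remark}

\begin{remark}
The experiments in \cite{LS} use Gaussian matrices, while the derivation assumes nonnegative orthonormal rows. Such rows have disjoint supports, and Assumption~\ref{as:gp} usually fails. Part 1) still applies. If each row has $N/M$ positive entries, then for small positive $\bm{t}$ the slice is a product of $M$ simplices, and $W(\bm{A})\geq(N/M)^M/(d+1)$.
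\end{remark}

\subsection{A small example}
\begin{example}
Let $M=1$, $N=3$ and $\bm{A}=[1,2,3]$. The network of \cite{LS} has four ReP units. Lemma~\ref{lem:pf} with $j=0$ gives, on $[0,3]$,
\begin{align*}
v(t)=\tfrac14(1-t)_+^2-\tfrac14(2-t)_+^2+\tfrac1{12}(3-t)_+^2,
\end{align*}
in agreement with $W_0=3$. On the three cells, $v$ equals $\frac1{12}t^2$, $\frac1{12}(3-t)^2-\frac14(2-t)^2$ and $\frac1{12}(3-t)^2$. The middle piece has two distinct roots, so $W=2=K^\star$.
\end{example}

\section{Moment and centroid networks}\label{sec:cent}
Under Assumption~\ref{as:gp}, Lemma~\ref{lem:pf} gives each moment by a static network of width $\binom NM$ and exponent $d+1$. Since $\partial_jU_j=V$, differentiation turns an expansion of $U_j$ into powers into one of $V$ with the same linear forms. Hence $W$ and $W_0$ are also lower bounds for moment networks of exponent $d+1$.

The estimator, however, needs only the ratios $\mu_n/v$. A network might cancel a common factor, or introduce one that shortens the expansions. In the worst case this does not change the order $N^M$.

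\begin{proposition}[Quotients]\label{prop:quot}
Let $M\geq2$ and $s:=\lfloor(N+1)/(M+1)\rfloor\geq2$. There is a nonempty open set of matrices in which almost every $\bm{A}$ has the following property. Suppose $\hat x_n=f_n/f_0$ almost everywhere on $\mc{Q}$ for $1\leq n\leq N$, where the $f_n$ are piecewise polynomial and $f_0$ is of the form \eqref{eq:net} with any positive integer $D$ in place of $d$. Then $f_0$ has width
\begin{align}
K\geq\frac{s^{M+1}}{d+1}.
\end{align}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:quot}.
\end{proof}

The quantity $W(\bm{A})$ also constrains architectures outside Definition~\ref{def:net}. Consider $L$ hidden layers with at most $w$ units each. A unit applies a threshold or a ReLU to an affine combination of the input and all earlier layers. In at most $\Lambda$ layers, a unit may instead apply a ReP of exponent at most $D$, or multiply at most $D$ such combinations. The outputs $f_0,\dots,f_N$ are again affine combinations.

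\begin{proposition}[Depth versus width]\label{prop:depth}
Let Assumption~\ref{as:gp} hold. If such a network has $\hat x_n=f_n/f_0$ almost everywhere on $\mc{Q}$ for $1\leq n\leq N$, then
\begin{align}
\big(1+wD^\Lambda\big)^L\geq W(\bm{A}).
\end{align}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:depth}.
\end{proof}

\section{Application: Gaussian measurements}\label{sec:gauss}
One could hope that the expensive cells are rarely visited. For Gaussian matrices with few rows, they contain most of the inputs.

\begin{proposition}\label{prop:gauss}
For each $\eta\in(0,1)$ there is a constant $c_\eta$ with the following property. If $\bm{A}$ has i.i.d.\ standard Gaussian entries, then with probability at least $1-\eta$, every ReP network with $f(\bm{A}\bm{x})=v(\bm{A}\bm{x})$ on at least an $\eta$-fraction of $\Delta$ has width
\begin{align}\label{eq:gauss}
K\geq\Big(1-c_\eta\sqrt{M/N}\Big)_+^{M}K^\star.
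\end{align}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:gauss}.
\end{proof}

If $M^3=o(N)$, then Props.~\ref{prop:main} and \ref{prop:gauss} give, in probability,
\begin{align}
W(\bm{A})=(1+o(1))K^\star=(1+o(1))\,2^{-M}\binom NM.
\end{align}
Since $K^\star\geq(N/2M)^M$, the bound \eqref{eq:gauss} is at least $(N/4M)^M$ whenever $M/N$ is below a constant depending on $\eta$. It is thus exponential in $N$ at small fixed sampling ratios. By Lemma~\ref{lem:loc}, other piecewise analytic activations in the last layer lower this bound by at most a factor $N/M$.

For $M\leq N^{1-\varepsilon}$ and $w,D$ polynomial in $N$, Prop.~\ref{prop:depth} then forces $L(\Lambda+1)=\Omega(M)$. In this range, an exact estimator of polynomial width with boundedly many polynomial layers needs depth $\Omega(M)$.

Table~\ref{tab} evaluates the formulas in the dimension used for the experiments of \cite{LS}.

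\begin{table}[h]
\centering
\begin{tabular}{lrrrr}
$M$ & 1 & 3 & 5 & 7\\ \hline
Unpruned network of \cite{LS} & 10 & 720 & 30240 & 604800\\
Best static network, $W_0$ & 9 & 84 & 126 & 36\\
Best ReP network, $\max W$ & 5 & 20 & 21 & 8
\end{tabular}
\caption{ReP units for $N=9$ and matrices in general position}
\label{tab}
\end{table}

\section{Conclusion}
For matrices in general position, no basis makes the Laplace network narrower than $\binom NM$. Reusing ReP units lowers the worst case to exactly $\binom{(N+M)/2}{M}$ when $N-M$ is even. All our bounds concern exact computation and do not exclude small approximate networks. We have not determined the exact worst case for odd $N-M$, nor whether Prop.~\ref{prop:quot} extends to typical Gaussian matrices.

\appendices
\section{Proof of Lemma \ref{lem:h}}\label{app:h}
Let $T$ be the density of the image of Lebesgue measure on $\R_+^{N+1}$ under $\bm{x}\mapsto\sum_nx_n\bm{a}_n$. Then $T(z_0,z_0\bm{t})=z_0^dv(\bm{t})$, so $T=V:=V_{\mc{C}}$ on the cone over $\mc{C}$. For a test function $\psi$,
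\begin{align*}
-\int_{\bm{x}\geq\bm{0}}(\partial_n\psi)\Big(\sum_kx_k\bm{a}_k\Big)=\int_{\bm{x}\geq\bm{0},\,x_n=0}\psi\Big(\sum_kx_k\bm{a}_k\Big).
\end{align*}
By iteration, the distribution $\partial_IT$ is the image measure formed from the knots outside $I$. For $\bm{t}\in\mc{C}$ it follows that
\begin{itemize}
\item[(a)] $\partial_IV=0$ if no point of $\mc{P}_{\bm{t}}$ has $\bm{x}_I=\bm{0}$;
\item[(b)] $\partial_IV=1/\delta_B$ if $I$ is the complement of a feasible $B$.
\end{itemize}

The $d$ edges at a vertex $\bm{q}$ are indexed by its zero coordinates, since exactly one of these becomes positive along each edge. Let $I(\bm{q})$ index the descending edges and $J(\bm{q})$ the ascending ones. Then $\bm{q}$ is the lowest point of the face $\bm{x}_{I(\bm{q})}=\bm{0}$ and the highest point of the face $\bm{x}_{J(\bm{q})}=\bm{0}$.

Consider the matrix of constants $\partial_{J(\bm{q}')}\partial_{I(\bm{q})}V$, where $\bm{q}$ and $\bm{q}'$ both have $i$ descending edges. If $\bm{q}'$ is lower than $\bm{q}$, the two faces involved are disjoint, and the entry vanishes by (a). The diagonal is nonzero by (b). So the $h_i$ forms $\partial_{I(\bm{q})}V$ are independent.

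Next, the face $\bm{x}_I=\bm{0}$ is nonempty with lowest vertex $\bm{q}$ exactly when $I(\bm{q})\subseteq I\subseteq I(\bm{q})\cup J(\bm{q})$. Summing over all $I$ with a nonempty face gives
\begin{align*}
\sum_I\theta^{|I|}(1-\theta)^{d-|I|}=\sum_{\bm{q}}\theta^{|I(\bm{q})|}=\sum_ih_i\theta^i.
\end{align*}
All sets of size at most $\rho$ occur. Modulo $\theta^{\rho+1}$, the left side therefore equals
\begin{align*}
\sum_{k=0}^{N+1}\binom{N+1}{k}\theta^k(1-\theta)^{d-k}=(1-\theta)^{-(M+1)}.
\end{align*}
The coefficient of $\theta^\rho$ is $\binom{\rho+M}{M}$.

\section{Proof of Lemma \ref{lem:pf}}\label{app:pf}
We use the interpolation basis of Chung and Yao \cite{CY}. For a linear form $\lambda$ on $\R^{M+1}$ put $\lambda_n:=\lambda(\bm{a}_n)$. The $\binom NM$ products $\pi_B:=\prod_{n\notin B}\lambda_n$, $B\ni j$, lie in the space of forms of degree $d$ in $\lambda$. This space has dimension $\binom NM$.

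At $\lambda=\xi_{B,j}$ we have $\lambda_j=1$, and $\lambda_n=0$ exactly for $n\in B\setminus\{j\}$. So $\pi_B$ is the only product that is nonzero there. The products therefore form a basis, and
\begin{align*}
\lambda_j^d=\sum_{B\ni j}\delta_B\gamma_{B,j}\,\pi_B.
\end{align*}
For $e\in\{0,1\}$, division by $\lambda_j^{d+e}\prod_n\lambda_n$ yields
\begin{align*}
\frac{1}{\lambda_j^e\prod_{n=0}^N\lambda_n}=\sum_{B\ni j}\gamma_{B,j}\,\frac{\delta_B}{\lambda_j^{d+e}\prod_{n\in B}\lambda_n}.
\end{align*}
Consider the nonempty open set where all $\lambda_n>0$. There the left side is the Laplace transform of the image of $x_j^e\,d\bm{x}$ on $\R_+^{N+1}$ under $\bm{x}\mapsto\sum_nx_n\bm{a}_n$. The fraction on the right is the transform of $\xi_{B,j}^{d+e}/(d+e)!$, restricted to the cone spanned by $(\bm{a}_n)_{n\in B}$. By uniqueness of the transform, the densities agree almost everywhere. Both are continuous on the cone over a cell, and setting $z_0=1$ gives \eqref{eq:pf}. The last claim follows from $\xi_{B,j}(\bm{a}_j)=1$.

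\section{Proof of Proposition \ref{prop:static}}\label{app:static}
For the upper bound, use \eqref{eq:pf} with $j=0$ and one unit for each $B\ni0$. The rectifier enforces $\xi_{B,0}>0$. Each other condition $\xi_{B,n}>0$ selects one side of a hyperplane through $\bm{p}_0$ and $M-1$ further knots. There are $\binom N{M-1}$ such hyperplanes, and we use one threshold for each. As $\mc{Q}$ is bounded, a gate needs no extra layer. It is realized by subtracting from the argument a large multiple of the number of violated conditions.

For the lower bound we compute the span of the polynomial pieces, a space familiar from spline theory \cite{DP}. If a static network computes $v$, each $V_{\mc{C}}(1,\cdot)$ lies in the span of the $K$ polynomials $u_k^d$. By Remark~\ref{rem:jump}, the span of the $V_{\mc{C}}$ contains $\xi_{B,0}^d$ for every $B\ni0$. These $\binom NM$ forms are independent, because $\prod_{n\notin B}\partial_n$ annihilates all of them except $\xi_{B,0}^d$. Hence $K\geq\binom NM$.

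\section{Proof of Proposition \ref{prop:main}}\label{app:main}
1) A slice has $\sum_{i=0}^dh_i$ vertices, so Lemma~\ref{lem:loc} gives $W\geq\nu/(d+1)$. Lemma~\ref{lem:law} gives $W\leq\nu$.

Each feasible set contains $M+1$ of the $N+1$ indices. On each cell, some index $j$ therefore belongs to at most $\frac{M+1}{N+1}\nu$ feasible sets. Under Assumption~\ref{as:gp}, formula \eqref{eq:pf} with this $j$ bounds $\rk V_{\mc{C}}$ by the same number.

2) There are $\binom{i+M}{M}$ derivatives of order $i$, and they are forms of degree $d-i$. Lemma~\ref{lem:h} thus gives
\begin{align*}
h_i\leq\binom{\min(i,d-i)+M}{M},
\end{align*}
which is McMullen's upper bound theorem \cite{McM}. For $d=2m$, summing over $i$ gives
\begin{align*}
\nu\leq\binom{m+M+1}{M+1}+\binom{m+M}{M+1}=\frac{N+1}{M+1}K^\star.
\end{align*}
For $d=2m+1$ it gives
\begin{align*}
\nu\leq2\binom{m+M+1}{M+1}=\frac{N+M+1}{M+1}K^\star.
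\end{align*}
Together with 1), this proves both upper bounds.

For the lower bound we use Gale's lemma \cite{Gal}: for each $k\geq1$ there are $2k+M-1$ points in $\R^M$ such that every open halfspace with the origin on its boundary contains at least $k$ of them. Take $k=m+1$, and add one point if $d$ is odd. This gives $N+1$ points.

By compactness of the set of unit normals, the property survives small movements of the points and of the origin. We may thus put the points in general position and replace the origin by a point $\bm{t}$ on no wall. Now translate everything so that one of the points is $\bm{0}$, and take the others as the columns of $\bm{A}$. Then $\bm{t}$ has depth at least $m$, and Lemma~\ref{lem:loc} gives $W(\bm{A})\geq K^\star$.

3) We adapt the proof of the centerpoint theorem. Put $r=\lfloor d/(M+1)\rfloor$, and consider the interiors of the sets $\mathrm{conv}\{\bm{p}_n:n\notin I\}$ with $|I|=r$. Any $M+1$ of these sets omit at most $d$ knots altogether. They share $M+1$ knots, and hence an open simplex. By Helly's theorem, all the interiors have a common point. Their intersection is open, so it meets a cell. That cell has depth at least $r$, and Lemma~\ref{lem:loc} applies.

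\section{Proof of Proposition \ref{prop:quot}}\label{app:quot}
Split $\{0,\dots,N\}$ into groups $G_0,\dots,G_M$ of sizes $s_l\geq s$, with $0\in G_0$. Define $\bm{A}^*$ by placing the knots of $G_0$ at $\bm{0}$ and those of $G_l$ at $\bm{e}_l$. Let $\bm{t}^*=\bm{1}/(M+1)$. In the coordinates $y_0=z_0-\sum_{l\geq1}z_l$ and $y_l=z_l$ for $l\geq1$, the volume polynomial at $\bm{t}^*$ is
\begin{align*}
V^*=\prod_{l=0}^M\frac{y_l^{s_l-1}}{(s_l-1)!}.
\end{align*}
Let $\bm{A}$ range over a small open ball around $\bm{A}^*$. Then $\bm{t}^*$ stays off the walls, and the feasible sets are those with one index from each group. By \eqref{eq:law} with fixed $\bm{c}$, the volume polynomial $V=V_{\bm{A}}$ at $\bm{t}^*$ is analytic in $\bm{A}$. We shrink the ball so that $z_0$ never divides $V$. We also discard the null set where Assumption~\ref{as:gp} fails.

\emph{Step 1: for almost every $\bm{A}$, $V(\bm{a}_n)\neq0$ for all $n\geq1$.}
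By Appendix~\ref{app:h}, $\partial_nV$ is the volume polynomial at $\bm{t}^*$ of the knots other than $\bm{p}_n$. It does not depend on $\bm{p}_n$. It is nonzero, because every group keeps a knot. Euler's identity gives $d\cdot V(\bm{a}_n)=(\partial_nV)(1,\bm{p}_n)$, which vanishes only for a null set of $\bm{p}_n$.

\emph{Step 2: for these $\bm{A}$, the forms $V,U_0,\dots,U_N$ have no common factor.}
Suppose an irreducible $P$ divides all of them, and let $e\geq1$ be its multiplicity in $V$. Put $S=\{n:\partial_nP=0\}$. For $n\notin S$, the operator $\partial_n$ lowers a positive multiplicity of $P$ by exactly one. Since $\partial_nU_n=V$, it follows that $P^{e+1}$ divides $U_n$.

The equations of the slice give $\sum_n\bm{a}_nU_n(\bm{z})=\bm{z}V(\bm{z})$. For every linear form $\ell$ that vanishes on $\{\bm{a}_n:n\in S\}$ we get
\begin{align*}
\ell\,V=\sum_{n\notin S}\ell(\bm{a}_n)U_n,
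\end{align*}
so $P$ divides $\ell$. A nonzero such $\ell$ exists, because $P$ is not constant. Hence $P$ is linear and $\ell$ is unique up to scale, which forces $|S|\geq M\geq2$. Some $n\geq1$ then has $P(\bm{a}_n)=0$, contradicting Step 1.

\emph{Step 3: the denominator is a multiple of $V$.}
On some open subset of the cell of $\bm{t}^*$, the $f_n$ are polynomials and $f_0=F(1,\cdot)$, for a nonzero form $F$ of degree $D$ with $\rk F\leq K$. The identities $f_0\mu_n=f_nv$ show that $V(1,\cdot)$ divides $(FU_n)(1,\cdot)$ for $n\geq1$. The same holds for $n=0$, since $\mu_0=v-\sum_{n\geq1}\mu_n$. By Step 2, $V(1,\cdot)$ divides $F(1,\cdot)$. As $z_0$ does not divide $V$, we obtain $F=RV$ for a nonzero form $R$.

\emph{Step 4: for almost every $\bm{A}$, all nonzero multiples of $V$ have large rank.}
There are at least $s^{M+1}$ integer vectors $\bm{b}$ with $0\leq b_l<s_l$, and their coordinate sums lie in $\{0,\dots,d\}$. So some sum $i$ is attained by $\kappa\geq s^{M+1}/(d+1)$ of them.

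We first treat $V^*$ by the leading monomial argument used for multiples in \cite{FSTW}. Let $R\neq0$ be a complex form, and let $\bm{y}^{\bm{\alpha}}$ be the lexicographically leading monomial of $RV^*$. Then $\alpha_l\geq s_l-1$. For each of the $\kappa$ vectors $\bm{b}$, the derivative $\partial_{\bm{y}}^{\bm{b}}(RV^*)$ has leading monomial $\bm{y}^{\bm{\alpha}-\bm{b}}$. These are distinct, so $r_i(RV^*)\geq\kappa$.

For $D\geq d$, let $\mc{Z}_D$ be the set of complex forms $H$ of degree $d$ such that $r_i(RH)<\kappa$ for some nonzero form $R$ of degree $D-d$. This condition on $(H,R)$ is the vanishing of minors that are homogeneous in $R$. Projection along a projective space preserves Zariski closed sets, so $\mc{Z}_D$ is Zariski closed.

Since $V^*\notin\mc{Z}_D$, some polynomial $\Phi_D$ vanishes on $\mc{Z}_D$ but not at $V^*$. The function $\bm{A}\mapsto\Phi_D(V_{\bm{A}})$ is analytic on the ball and not identically zero, so its zero set is null. Discard these countably many null sets. For the remaining matrices, Step 3 and \eqref{eq:syl} give $K\geq r_i(RV)\geq\kappa$.

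\section{Proof of Proposition \ref{prop:depth}}\label{app:depth}
Take a cell with $\rk V_{\mc{C}}=W(\bm{A})$ and a point in it that lies on no hyperplane spanned by knots. Almost every ray from this point meets those hyperplanes one at a time, and the network is exact at almost all of its points in $\mc{Q}$. Fix such a ray. Suppose it crosses $c$ walls, the last one on leaving $\mc{Q}$. By Remark~\ref{rem:jump}, $V_{\mc{C}}$ is a combination of $c$ powers, so $c\geq W(\bm{A})$.

Consider one of the $c-1$ interior crossings, with index set $S$, and choose $j\geq1$ outside $S$. Suppose $\mu_j/v$ were the same rational function of the ray parameter on both sides. It would then equal the ratio of the two jumps, which is $\xi_{S\cup\{j\},j}/(d+1)$. This ratio changes sign at the wall, whereas $\hat x_j>0$ on both sides. So the rational formula for the centroid changes at every interior crossing.

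We now count the pieces of the network along the ray, as in \cite{Tel}. On an interval where all earlier signals are polynomials, their degrees are at most $D^\Lambda$. The next layer cuts this interval at no more than $wD^\Lambda$ points. Hence the ray splits into at most $(1+wD^\Lambda)^L$ intervals on which all outputs are polynomials. Each interior crossing must separate two of these intervals, so $c\leq(1+wD^\Lambda)^L$.

\section{Proof of Proposition \ref{prop:gauss}}\label{app:gauss}
Let $E$ be the supremum, over closed halfspaces, of the absolute difference between the fraction of columns in the halfspace and its Gaussian measure. Halfspaces have VC dimension $M+1$. The uniform law of large numbers \cite[Th.~8.3.23]{Ver} therefore gives $\mathbb{E}E\leq C\sqrt{M/N}$ with an absolute constant $C$. Also, for $\bm{x}$ uniform on $\Delta$,
\begin{align*}
\mathbb{E}\|\bm{A}\bm{x}\|_2^2=\frac{2MN}{(N+1)(N+2)}\leq\frac{2M}{N}.
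\end{align*}
By Markov's inequality, with probability at least $1-\eta$ the matrix satisfies both
\begin{align*}
E\leq\frac{2C}{\eta}\sqrt{\frac MN}\quad\text{and}\quad\mathbb{E}_{\bm{x}}\|\bm{A}\bm{x}\|_2^2\leq\frac{4M}{\eta N}.
\end{align*}
Fix such a matrix. All but an $\eta/2$-fraction of the signals have $\|\bm{t}\|_2^2\leq8M/(\eta^2N)$. A halfspace containing $\bm{t}$ has Gaussian measure at least $\frac12-\|\bm{t}\|_2$. For almost all of these signals, then,
\begin{align*}
\rho+1\geq N/2-c'\sqrt{MN},\qquad c':=(2C+3)/\eta.
\end{align*}
The law of $\bm{t}$ is absolutely continuous. So a network that is exact on an $\eta$-fraction of $\Delta$ is exact on a subset of positive measure of a cell with this depth. By Lemma~\ref{lem:loc},
\begin{align*}
\frac{K}{K^\star}\geq\prod_{i=1}^M\frac{\rho+i}{m+i}\geq\min\Big(1,\frac{\rho+1}{m+1}\Big)^M.
\end{align*}
Since $m+1\leq(N+1)/2$, the claim follows with $c_\eta=2c'+1$.

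\end{document}
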